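\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{defi}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\pa}{\partial}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}

\begin{document}
\title{\bf The Least Overshoot in Boundary Control of the Linearized
Complex Ginzburg-Landau Equation with a Space and Time Dependent Coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the linearized complex Ginzburg-Landau equation on an interval,
controlled at one end, with a fixed diffusion constant and a complex
coefficient $b(x,t)$ of large size $M$. We determine the least possible
overshoot for the worst coefficient, up to constant factors in the exponent.
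If $b$ is holomorphic in $t$ and bounded by $M$ for $|\Im t|<\rho$, this
exponent is $\max\{M^{1/2},\min(M^{2/5}\rho^{-1/5},M^{2/3})\}$. For Gevrey
order $\alpha$ in time, with unit radius, it is
$M^{\max\{1/2,\,2\alpha/(3\alpha+2)\}}$. For merely bounded $b$ it is
$M^{2/3}$, so the exponent given by Carleman estimates is optimal for complex
coefficients already in one space dimension. The lower bounds hold for every
input. The upper bounds are attained by a linear state feedback with decay
rate $M$, whose gain uses the coefficient on a short future time interval.
The uncontrolled end may carry a Dirichlet or a Neumann condition.
\end{abstract}

\section{Introduction}
In this paper, we ask how large a transient must be accepted in order to
stabilize the linearized complex Ginzburg-Landau equation
\begin{equation}\label{eq:plant}
u_t=au_{xx}+b(x,t)u,\qquad x\in(0,1),\ t>0.
\end{equation}
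Here $a\in\mathbb C$ is fixed, $\Re a>0$, and $b$ is a bounded measurable
complex function on $(0,1)\times\R$. The Dirichlet boundary conditions are
\begin{equation}\label{eq:bc}
u(0,t)=0,\qquad u(1,t)=p(t),
\end{equation}
with input $p$. We write $\|\cdot\|$ for the norm of $L^2(0,1)$ and call
$\sup_{t\ge0}\|u(t)\|/\|u(0)\|$ the {\it overshoot} of a trajectory.

Aamo, Smyshlyaev and Krstic \cite{ask} stabilized (\ref{eq:plant}) by
backstepping when $b=b(x)$. Jia \cite{jia} allowed $b$ to depend on both
variables, analytically in $t$. His bounds for the direct and inverse kernels,
and hence for the overshoot, are exponential in the size $M$ of the
coefficient. Backstepping was later extended to Gevrey classes of order up to
two in time \cite{vtc,mk}. Carleman estimates need no regularity of $b$. They
give null controllability of the Ginzburg-Landau equation \cite{rz}, and for
the heat equation they give the cost $\exp(CM^{2/3})$ in a suitably short time
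\cite{fz}. Duyckaerts, Zhang and Zuazua \cite{dzz} deduced from Meshkov's
example \cite{mesh} that the exponent $2/3$ is optimal for complex potentials
in dimension at least two. A recent example of Frank and Ivanisvili does the
same for real potentials in dimension at least three; see the discussion in
\cite{barrier}. These potentials are independent of time, and in one dimension
such potentials cost only $\exp(CM^{1/2})$. For this bound, and for bounds in
terms of the space and time derivatives of the potential, see Zhu and Zhuge
\cite{zz}. We know of no earlier one-dimensional example with an exponent
above $1/2$.

We find out how far the bound of \cite{jia} can be lowered by any method of
control. For each class in the following table and all large $M$, every
coefficient admits a stabilizing feedback with overshoot at most
$e^{C\Lambda}$, and some coefficient forces an overshoot of at least
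$e^{c\Lambda}$ on every input. The coefficients are complex, and no regularity
in $x$ is required.

\begin{center}
\renewcommand{\arraystretch}{1.35}\small
\begin{tabular}{cll}
\hline
& class of coefficients & $\Lambda$\\
\hline
(a)& holomorphic in $t$, $|b|\le M$ for $|\Im t|<\rho$
   & $\max\{M^{1/2},\min(M^{2/5}\rho^{-1/5},M^{2/3})\}$\\
(b)& $|\pa_t^ib|\le M(i!)^\alpha$ for all $i\ge0$ \ ($\alpha\ge1$)
   & $M^{\max\{1/2,\,2\alpha/(3\alpha+2)\}}$\\
(c)& $|\pa_t^ib|\le M$ for $0\le i\le d$ \ ($d\ge1$)
   & $M^{2/3}(\log M)^{-1/3}$\\
(d)& $|b|\le M$ & $M^{2/3}$\\
(e)& $|b|\le M$, $|b(x,t)-b(x,0)|\le Me^{-N}$
   & $M^{2/3}N^{-1/3}$ \ ($1\le N\le M^{1/2}$)\\
\hline
\end{tabular}
\end{center}

Row (a) is a version of the hypothesis of \cite{jia} that is uniform in time.
Row (b) shows that the exponent $1/2$ survives exactly up to Gevrey order two.
Row (e) shows that simultaneous dependence on space and time is expensive even
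when it is very weak: a time dependent term of size $M^{-100}$ can raise the
exponent from $M^{1/2}$ to $cM^{2/3}(\log M)^{-1/3}$.

As in Meshkov's construction, our example passes from one mode to another that
decays faster in $x$. Our modes have time frequencies of alternating sign, and
an imaginary coefficient reverses the order of their decay rates while one
replaces the other. The upper bound shows that this exchange between positive
and negative frequencies is the only source of extra cost. For frequencies of
one sign we remove the coefficient by a nonvanishing factor. This adapts the
similarity principle \cite{vekua}, which Kenig, Silvestre and Wang \cite{ksw}
used for the Landis problem in the plane.

Section \ref{sec2} treats the Dirichlet problem. The example is built in
subsection \ref{ssec21}, the estimates for the upper bound are proved in
subsections \ref{ssec22} and \ref{ssec23}, and the theorems follow in
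subsection \ref{ssec24}. Section \ref{sec3} treats the Neumann problem, and
section \ref{sec4} contains some consequences and open questions.

\section{Dirichlet Boundary Value Problem}\label{sec2}
Positive constants $c,C$ depend only on $a$ unless we say otherwise. We take
$M\ge1$ and $M^{1/2}\le\Lambda\le M^{2/3}$, and put
\begin{equation}\label{eq:par}
N=\frac{M^2}{\Lambda^3},\qquad r=\frac{M^2}{\Lambda^5},\qquad
\ell=\frac{M}{\Lambda^2},\qquad T=\frac{\Lambda}{M}.
\end{equation}
The following relations will be used without further mention:
\begin{gather*}
1\le N=\Lambda\ell^2=M\ell/\Lambda=r\Lambda^2=(M\ell^3)^{1/2}\le\Lambda,\\
M^{-1/3}\le\ell\le1,\qquad r\le M^{-1/2},\qquad 1\le\Lambda\ell=1/T\le\Lambda .
\end{gather*}

\begin{defi}
The class $\cC(M,\Lambda)$ consists of the sums $b=b_0+b_1$ of two measurable
functions such that $b_0$ is holomorphic in $t$ with $|b_0|\le M$ for
$|\Im t|<r$, and $|b_1|\le Me^{1-N}$ for real $t$.
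\end{defi}

The variable $x$ may range over $(0,1)$ or over $\R$. Every such $b$ satisfies
$|b|\le2M$, and
\begin{equation}\label{eq:mono}
\cC(M,\Lambda)\subset\cC(AM,A^{2/3}\Lambda)\qquad(A\ge1),
\end{equation}
because this change of parameters preserves $N$ and does not increase $r$.

Let $P=\pa_t-a\pa_x^2-b$ and $P'=-\pa_t-a\pa_x^2-b$. An {\it adjoint solution}
is a solution of $P'\psi=0$ with $\psi(0,t)=\psi(1,t)=0$. Inputs are locally
bounded, and $u\in C([0,\infty);L^2)$ is the usual mild solution
\begin{equation}\label{eq:mild}
u(t)=U(t,t_0)u(t_0)+\int_{t_0}^t\beta(t,t')p(t')\,dt'.
\end{equation}
Here $U$ is the evolution with $p=0$, and $\beta(t,t')\in L^2(0,1)$ is defined
by $\int_0^1\beta(t,t')\psi(t)\,dx=-a\psi_x(1,t')$ for adjoint solutions
$\psi$. If $|b|\le2M$, then
\begin{equation}\label{eq:U}
\|U(t,t')\|\le e^{2M(t-t')},\qquad
\|\beta(t,t')\|\le C(t-t')^{-3/4}e^{4M(t-t')}.
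\end{equation}
The first bound is the energy estimate. The second follows from the sine
series when $b=0$, and then from Duhamel's formula. A feedback with a gain in
$L^\infty(0,\infty;L^2)$ turns (\ref{eq:mild}) into a weakly singular Volterra
equation, so the closed loop is well posed. For smooth $\Psi$ satisfying the
homogeneous boundary conditions,
\begin{equation}\label{eq:dual}
\frac{d}{dt}\int_0^1u\Psi\,dx=-\int_0^1u\,P'\Psi\,dx-a\,p(t)\Psi_x(1,t).
\end{equation}

Finally, for $\tau\in\R$ let $z(\tau)$ be the root of $az^2=i\tau$ with
$\Re z\ge0$. Since $i/a$ is not real, $\gamma_\pm=\Re z(\pm1)$ are positive, and
\[
z(\tau)=z(\pm1)|\tau|^{1/2},\qquad \Re z(\tau)=\gamma_\pm|\tau|^{1/2}
\qquad(\pm\tau\ge0).
\]

\subsection{The Existence of a Rapidly Decaying Adjoint Solution}\label{ssec21}
We first construct an adjoint solution that is almost invisible from the
controlled end.

\begin{lemma}\label{lm:example}
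For $M\ge M_0(a)$ there is a smooth coefficient $b=q(x)+\tilde b(x,t)$ with the
following properties.

1. $|q|\le M/4$, and $\tilde b$ is holomorphic in $t$ with
$|\tilde b|\le\frac12Me^{-N}$ for $|\Im t|<r$. If $\Lambda=M^{1/2}$, then
$\tilde b=0$.

2. There is a smooth adjoint solution $\psi$, bounded on $[0,1]\times\R$, with
\begin{equation}\label{eq:small}
\|\psi(\cdot,0)\|=1,\qquad |\psi|+|\psi_x|\le e^{-c\Lambda}
\quad\mbox{on }[3/4,1]\times\R.
\end{equation}
\end{lemma}

\begin{proof}
We define $\psi$ and read off $b$ from $b\psi=-\psi_t-a\psi_{xx}$. Let
$\mu=\epsilon M$, where $\epsilon=\epsilon(a)$ is small. The constants $C$ in
this proof do not depend on $\epsilon$. Put
\[
\tau_j=j\mu/\gamma_+^2\quad(j\mbox{ even}),\qquad
\tau_j=-j\mu/\gamma_-^2\quad(j\mbox{ odd}),\qquad m_j=\tau_{j+2}-\tau_j.
\]
Then $\Re z(\tau_j)=\sqrt{j\mu}$, and $m_j$ has the sign of $\tau_j$ and
satisfies $|m_j|\le C\mu$. Fix $j_0=j_0(a)\ge1$ such that
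$\sup_i|m_i|\le|\tau_j|/2$ for $j\ge j_0$, and let
$n=\max\{j_0,\lfloor\epsilon^2/\ell\rfloor\}$. Since $n\ge\epsilon^2/(2\ell)$,
\begin{equation}\label{eq:rate}
\lambda:=\sqrt{n\mu}\ge\tfrac12\epsilon^{3/2}\Lambda .
\end{equation}

Starting at $x=1/4$, place consecutive intervals $I_j$, $j_0\le j<n$, of length
$6\ell$ and with midpoints $x_j$. There are none if $n=j_0$, which is the case
when $\Lambda=M^{1/2}$. Otherwise $n\le\epsilon^2/\ell$, and they all lie in
$[1/4,1/2]$. On $I_j$ write $X=(x-x_j)/\ell\in[-3,3]$ and set
$m(x)=m_j\eta_0(X)$, where $\eta_0\in C_c^\infty(-3,3)$ equals $1$ on $[-2,2]$.
Set $m=0$ elsewhere. All our cutoff functions take values in $[0,1]$. For
$j_0\le j\le n$ define
\[
E_j=e^{-i\tau_jt-S_j(x)},\qquad S_j'=z(\tau_j+m(x)),
\]
normalized by $S_{j_0}(0)=0$ and $S_{j+1}(x_j)=S_j(x_j)$. These functions are
smooth, and
\begin{equation}\label{eq:mode}
(-\pa_t-a\pa_x^2)E_j=(-im+aS_j'')E_j,\qquad
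|m|+|S_j''|\le C\mu+C\sqrt\mu/\ell\le C\sqrt\epsilon\,M .
\end{equation}

{\it The exchange of modes.} Let $\eta$ be smooth, $\eta=0$ on $(-\infty,-2]$
and $\eta=1$ on $[-1,\infty)$. On $I_j$ put
\[
\psi=\eta(-X)E_j+\eta(X)E_{j+1}.
\]
For $|X|\ge2$ only one mode is present, and (\ref{eq:mode}) gives a coefficient
$q(x)$. For $|X|\le2$ both modes solve the equation with the constant
coefficient $q=-im_j$. Hence so does $\psi$ for $|X|\le1$. We put $\tilde b=0$
except where $1\le|X|\le2$.

For $|X|\le2$ we have $\tau_j+m=\tau_{j+2}$, while $\tau_{j+1}+m$ lies between
$0$ and $\tau_{j+1}$. Thus $\delta_j=\Re(S_j'-S_{j+1}')$ is a constant with
\[
\delta_j\ell\ge\big(\sqrt{j+2}-\sqrt{j+1}\big)\sqrt\mu\,\ell
\ge\frac\ell4\sqrt{\frac\mu n}\ge\frac{N}{4\sqrt\epsilon}.
\]
Moreover,
\[
\log|E_{j+1}/E_j|=\delta_j\ell X+(\tau_{j+1}-\tau_j)\Im t,\qquad
|\tau_{j+1}-\tau_j|\,r\le Cn\mu r\le C\epsilon^3N.
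\]
So for $1\le|X|\le2$ and $|\Im t|\le r$, the mode that is being cut off is at
most $e^{-N/(8\sqrt\epsilon)}$ times the other in modulus. In particular
$\psi\ne0$ there. For $-2\le X\le-1$ the equation holds with
\[
\tilde b=-a\big(\ell^{-2}\eta''(X)-2\ell^{-1}\eta'(X)S_{j+1}'\big)
\frac{E_{j+1}}{\psi}.
\]
This function is smooth, and holomorphic in $t$. Since $\ell^{-2}\le M$ and
$|S_{j+1}'|/\ell\le C\Lambda/\ell\le CM$, we get
$|\tilde b|\le CMe^{-N/(8\sqrt\epsilon)}\le\frac12Me^{-N}$ for small
$\epsilon$. On $1\le X\le2$ the same argument applies with the two modes
interchanged.

{\it The ends.} The number $\hat z=z(\tau_{j_0})/\sqrt\mu$ depends only on $a$.
Fix a smooth complex function $Y$ on $[0,\infty)$, without zeros in
$(0,\infty)$, such that $Y(y)=y$ near $0$ and $Y(y)=e^{-\hat zy}$ for $y\ge1$.
On $[0,1/4]$ put $\psi=e^{-i\tau_{j_0}t}Y(\sqrt\mu\,x)$. For large $M$ this
equals $E_{j_0}$ near $x=1/4$. The coefficient is $q=i\tau_{j_0}-a\mu Y''/Y$,
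so $|q|\le C\mu$.

On the remaining part of $[1/4,1]$ put
\[
\psi=E_n\big(1-\eta_1(x)e^{-2z(\tau_n)(1-x)}\big),
\]
where $\eta_1=0$ for $x\le3/4$ and $\eta_1=1$ for $x\ge7/8$. Then
$\psi(1,t)=0$. Here both $E_n$ and $E_ne^{-2z(\tau_n)(1-x)}$ solve the equation
with coefficient zero. So we take $q=0$ except on $[3/4,7/8]$, where the
coefficient is independent of $t$ and at most
$C(1+\lambda)e^{-\lambda/4}\le C$.

Part 1 follows by fixing $\epsilon$ small and then taking $M_0$ large. Each
$\Re S_j$ is increasing, so the normalizations give $\Re S_n(1/2)\ge0$. Hence
$|\psi|+|\psi_x|\le C(1+\lambda)e^{-\lambda/4}$ on $[3/4,1]\times\R$. The left
end gives $\|\psi(\cdot,0)\|\ge c\mu^{-1/4}$. Dividing $\psi$ by this norm and
using (\ref{eq:rate}) and $\Lambda\ge M^{1/2}$, we obtain (\ref{eq:small}).
\end{proof}

\subsection{Removal of the Coefficient on a Thin Strip}\label{ssec22}
The next lemma is the main step towards the upper bound. We write
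$\|\cdot\|_2$ for the $L^2$ norm in $(x,t)$ and $D_t=-i\pa_t$. The word
{\it spectrum} refers to the Fourier transform in $t$. We fix an even smooth
cutoff $\chi$, supported in $[-2,2]$ and equal to $1$ on $[-1,1]$. If
$g\in C^1$ is supported in $[-2\Omega,2\Omega]$, then by the Cauchy--Schwarz
inequality and Plancherel's theorem the kernel of $g(D_t)$ satisfies
\begin{equation}\label{eq:L1}
\|\check g\|_{L^1}\le C\big(\sup|g|+\Omega\sup|g'|\big).
\end{equation}

\begin{lemma}\label{lm:strip}
There is $K_0=K_0(a)$ with the following property. If $b\in\cC(M,\Lambda)$,
$\sigma\ge K_0\Lambda$ and $I$ is an open interval of length $\ell$, then
\begin{equation}\label{eq:strip}
\|e^{\sigma x}v\|_2\le C\frac\ell\sigma e^{N/2}\|e^{\sigma x}P'v\|_2
\qquad\mbox{for all }v\in C_c^\infty(I\times\R).
\end{equation}
\end{lemma}

\begin{proof}
Take $I=(0,\ell)$ and write $\sigma=K\Lambda$. No constant below depends on
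$K$. Let $P_\sigma=e^{-\sigma x}Pe^{\sigma x}$. We shall find, for every
$F\in L^2(I\times\R)$ with spectrum in $[0,\infty)$, a function $w$ with
\begin{equation}\label{eq:goal}
\|w\|_2\le C\frac\ell\sigma e^{N/2}\|F\|_2,\qquad
\|P_\sigma w-F\|_2\le\tfrac14\|F\|_2 .
\end{equation}
This is enough. Indeed, complex conjugation replaces $a$ by $\bar a$, preserves
$\cC(M,\Lambda)$ and reflects the spectrum, so (\ref{eq:goal}) also holds for
spectrum in $(-\infty,0]$. Splitting an arbitrary $F$ into these two parts and
iterating, we solve $P_\sigma w=F$ with the first bound in (\ref{eq:goal}).
Then $\iint Fe^{\sigma x}v=\iint we^{\sigma x}P'v$ gives (\ref{eq:strip}).

{\it Step 1: an inverse in $L^2$.} Let $\tau_*=\sigma^2/\gamma_+^2$ and
$z_*=z(\tau_*)$, so that $\Re z_*=\sigma$. The function
$e_*=e^{i\tau_*t+(z_*-\sigma)x}$ has modulus one, and
\[
P_\sigma(e_*y)=e_*(L-b)y,\qquad L=\pa_t-2az_*\pa_x-a\pa_x^2 .
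\]
At time frequency $\omega$ we have $L=-a(\pa_x-\nu_2)(\pa_x-\nu_1)$, where
\[
\nu_1=z(\tau_*+\omega)-z_*,\qquad \nu_2=-z(\tau_*+\omega)-z_* .
\]
Always $\Re\nu_2\le-\sigma$ and $|\nu_2|\le C|\Re\nu_2|$. We also have
$|\nu_1|\le C|\Re\nu_1|$ for
\[
\omega\ge\omega_*:=-\tau_*-\sigma^2/(4\gamma_-^2).
\]
In fact $\nu_1$ is a real multiple of $z_*$ if $\omega\ge-\tau_*$, while
$\Re\nu_1\le-\sigma/2$ and $|\nu_1|\le C\sigma$ if
$\omega_*\le\omega\le-\tau_*$.

Define a right inverse of $\pa_x-\nu$ by
\begin{equation}\label{eq:R}
R_\nu g(x)=\begin{cases}
\int_0^xe^{\nu(x-y)}g(y)\,dy,&\Re\nu\le0,\\[2pt]
-\int_x^\ell e^{\nu(x-y)}g(y)\,dy,&\Re\nu>0.
\end{cases}
\end{equation}
Its norm on $L^2(I)$ is at most $\min(\ell,1/|\Re\nu|)$, and
$\pa_xR_\nu=1+\nu R_\nu$. Let $\Pi$ be the projection onto the frequencies
$\omega\ge\omega_*$, and let $G=-a^{-1}R_{\nu_1}R_{\nu_2}\Pi$. Then, on
$L^2(I\times\R)$,
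\begin{equation}\label{eq:G}
LG=\Pi,\qquad\|G\|\le C\ell/\sigma,\qquad\|\pa_xG\|\le C/\sigma .
\end{equation}
Since $|\omega|=|a\nu_1\nu_2|$, the operators $\pa_tG$ and $\pa_x^2G$ are
bounded too.

{\it Step 2: an inverse in $L^\infty$.} Let $\omega_j=2^j\sigma/\ell$,
$\chi_0=\chi(\omega/\omega_0)$, and
$\chi_j=\chi(\omega/\omega_j)-\chi(\omega/\omega_{j-1})$ for $j\ge1$. Let $J$ be
the largest integer with $8\omega_J\le\tau_*$. It is nonnegative for large $K$,
because $\sigma\ell\ge K$. For $0\le j\le J$ put
$G_j=-a^{-1}R_{\nu_1}R_{\nu_2}\chi_j(D_t)$. When $j=0$ we use the first formula
in (\ref{eq:R}) for both signs of $\Re\nu_1$.

For $|\omega|\le\tau_*/2$ we have $\nu_1=z_*(\sqrt{1+\omega/\tau_*}-1)$. Thus
$\Re\nu_1$ has the sign of $\omega$, both $|\nu_1|$ and $|\Re\nu_1|$ are
comparable to $|\omega|/\sigma$, and
$|\pa_\omega\nu_1|=|\pa_\omega\nu_2|\le C/\sigma$. Fix $\xi=x-y$ in
(\ref{eq:R}) and apply (\ref{eq:L1}). The kernel of $R_{\nu_1}\chi_j(D_t)$ has
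$L^1$ norm in $t$ at most $Ce^{-c2^j|\xi|/\ell}$. For $j=0$ this uses
$|\nu_1\xi|\le C$. Multiplication by $\nu_1$ adds a factor $C2^j/\ell$. For
$R_{\nu_2}\chi(4D_t/\tau_*)$ the bound is $Ce^{-c\sigma|\xi|}$, and
$\chi(4\omega/\tau_*)=1$ on the support of $\chi_j$. Integration in $\xi$ gives
\begin{equation}\label{eq:Gj}
\|G_jf\|_\infty\le C2^{-j}\frac\ell\sigma\|f\|_\infty,\qquad
\|\pa_xG_jf\|_\infty\le\frac C\sigma\|f\|_\infty .
\end{equation}

Let $\cB$ be the Banach algebra of measurable functions on
$I\times\{|\Im t|<r/2\}$ that are holomorphic in $t$ and have finite norm
\[
\|f\|_\cB=\sup|f|+\sup_{h>0}\ (\omega_0h)^{-1/2}\sup_{x,t}|f(x,t+h)-f(x,t)| .
\]
The $G_j$ are convolutions in $t$, so they preserve holomorphy and
(\ref{eq:Gj}) holds on each horizontal line. For $i\ge1$ the kernel of
$\chi_i(D_t)$ has mean zero, so
$\sup|\chi_i(D_t)f|\le C2^{-i/2}\|f\|_\cB$ for all $i\ge0$. As
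$G_j=G_j\sum_{|i-j|\le1}\chi_i(D_t)$, we get
$\sup|\pa_xG_jf|\le C\sigma^{-1}2^{-j/2}\|f\|_\cB$. By Bernstein's inequality,
an increment of $\pa_xG_jf$ of length $h$ in $t$ has the same bound multiplied
by $C\min(1,\omega_jh)$. Summing over $j$, we find that
$\Gamma=\sum_{j\le J}G_j$ satisfies
\begin{equation}\label{eq:Gamma}
L\Gamma=\chi(D_t/\omega_J),\qquad
\sup|\Gamma f|\le C\frac\ell\sigma\sup|f|,\qquad
\|\pa_x\Gamma f\|_\cB\le\frac C\sigma\|f\|_\cB .
\end{equation}

{\it Step 3: a Riccati equation.} Cauchy's estimate bounds the increments of
$b_0$ by $2M\min(1,h/r)$. Since $r\omega_0=K\ell\ge\ell$,
\[
\|b_0\|_\cB\le M+2M(r\omega_0)^{-1/2}\le3M\ell^{-1/2}=3M^{1/2}\Lambda .
\]
On the ball of radius $6M^{1/2}\Lambda$ in $\cB$, the map
$f\mapsto a(\pa_x\Gamma f)^2$ is bounded by $CM/K^2$ and has Lipschitz constant
at most $C/K^2$. So for large $K$ the equation $f=b_0+a(\pa_x\Gamma f)^2$ has a
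solution in this ball, and $\sup|f|\le2M$. By (\ref{eq:Gamma}), the function
$\Phi=\Gamma f$ satisfies
\begin{equation}\label{eq:Phi}
|\Phi|\le CM\ell/\sigma=CN/K\le N/4,\qquad|\Phi_x|\le CM^{1/2}/K
\qquad(|\Im t|<r/2).
\end{equation}
It has bounded spectrum, so $\Phi_t$ and $\Phi_{xx}$ are bounded. For real $t$,
\[
L\Phi-a\Phi_x^2-b=-E,\qquad E=b_1+\sum_{j>J}\chi_j(D_t)f .
\]
Split $\chi_j$ into its parts $\chi_j^\pm$ on the two half-lines. A shift of
the contour shows that $\chi_j^\pm(D_t)f$ is obtained by applying the
multiplier $\chi_j^\pm(\omega)e^{-r|\omega|/4}$ to $f(x,\cdot\mp ir/4)$. By
(\ref{eq:L1}) it is at most $CMe^{-cr\omega_j}$. Since
$r\omega_{J+1}\ge cr\sigma^2=cK^2N$, we obtain, for large $K$,
\begin{equation}\label{eq:E}
|E|\le4Me^{-N}.
\end{equation}

{\it Step 4: the approximate solution.} We now have
\[
(L-b)(e^\Phi y)=e^\Phi(Ly-2a\Phi_xy_x-Ey).
\]
By (\ref{eq:G}) and (\ref{eq:Phi}), the operator $B=2a\Phi_x\pa_xG$ has norm at
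most $C/K^2\le1/2$. Put
\[
g=(1-B)^{-1}\big(e^{-\Phi}F/e_*\big),\qquad w=e_*e^\Phi Gg .
\]
Then $\|g\|_2\le2e^{N/4}\|F\|_2$, which gives the first bound in
(\ref{eq:goal}), and
\begin{equation}\label{eq:err}
P_\sigma w-F=-e_*e^\Phi\big((1-\Pi)g+E\,Gg\big).
\end{equation}
By (\ref{eq:E}), the term containing $E$ has norm at most
$CK^{-1}Ne^{-N/2}\|F\|_2$.

For the other term use the norm $\|y\|_*=\|e^{-rD_t/4}y\|_2$. By the
Paley--Wiener theorem, the $y\in L^2$ with $\|y\|_*<\infty$ form the Hardy
space of the strip $0<\Im t<r/4$, and $\|y\|_*$ is the $L^2$ norm on its upper
edge. The bounds (\ref{eq:Phi}) hold on this strip, and $\pa_xG$ commutes with
$D_t$. Hence $e^{-\Phi}$ and $B$ have the same bounds in the new norm. The
spectrum of $F/e_*$ lies in $[-\tau_*,\infty)$, so the Neumann series gives
$\|g\|_*\le2e^{N/4}e^{r\tau_*/4}\|F\|_2$. Therefore
\[
\|e^\Phi(1-\Pi)g\|_2\le e^{N/4}e^{r\omega_*/4}\|g\|_*
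\le2\exp\Big(\frac N2-\frac{K^2N}{16\gamma_-^2}\Big)\|F\|_2 .
\]
For large $K$ each term in (\ref{eq:err}) is at most $\|F\|_2/8$, uniformly in
$N\ge1$. This proves (\ref{eq:goal}).
\end{proof}

\subsection{Observability of the Adjoint System}\label{ssec23}
We join the thin strips by means of a convex weight, and then localize in time.

\begin{lemma}\label{lm:global}
Let $b\in\cC(M,\Lambda)$ be defined for $x\in\R$. If
$v\in L^2(\R;H^1(\R))$ vanishes for $|x|>1$ and $P'v\in L^2(\R;H^{-1}(\R))$,
then
\begin{equation}\label{eq:global}
\|v\|_2\le e^{C\Lambda}\|P'v\|_{L^2(\R;H^{-1})}.
\end{equation}
\end{lemma}

\begin{proof}
First let $v\in C_c^\infty((-2,2)\times\R)$. Put $s=K\Lambda$ with
$K\ge\max(K_0,1)$, and $\varphi=s(x+4)^2/2$. For $|y|\le3$ the function
$\varphi(x)-s(x-y)^2/2$ is affine in $x$, with slope between $s$ and $7s$.
Apply Lemma \ref{lm:strip} with this weight to $\chi(5(x-y)/\ell)v$. The
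commutator of $P'$ with the cutoff is supported in $|x-y|\ge\ell/5$ and is
bounded by $C(\ell^{-1}|v_x|+\ell^{-2}|v|)$. Since $s\ell^2=KN$,
\[
\int_{|\xi|\le\ell/5}e^{-s\xi^2}d\xi\ge cs^{-1/2},\qquad
\int_{|\xi|\ge\ell/5}e^{-s\xi^2}d\xi\le Cs^{-1/2}e^{-KN/50}.
\]
Square the estimates and integrate over $y\in[-3,3]$. Using $\ell\le1\le s\ell$,
we get
\[
\|e^\varphi v\|_2^2\le Ce^Ns^{-2}\|e^\varphi P'v\|_2^2
+Ce^{N-KN/50}\big(s^{-2}\|e^\varphi v_x\|_2^2+\|e^\varphi v\|_2^2\big).
\]
Integration by parts in $\Re\iint e^{2\varphi}\bar vP'v$, together with
$|b|\le2s^2$, gives
\[
\|e^\varphi v_x\|_2^2\le Cs^2\|e^\varphi v\|_2^2+Cs^{-2}\|e^\varphi P'v\|_2^2 .
\]
The constants do not depend on $K$. We fix $K$ so large that the terms in
$\|e^\varphi v\|_2$ can be absorbed. As $N\le\Lambda$ and
$0\le\varphi\le18s$ on the support of $v$, it follows that
\begin{equation}\label{eq:L2}
\|v\|_2\le e^{C\Lambda}\|P'v\|_2 .
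\end{equation}
By mollification and truncation in $t$, (\ref{eq:L2}) holds whenever $v$ and
$P'v$ are in $L^2$ and the $x$-support of $v$ is a compact subset of $(-2,2)$.

Now let $v$ be as in the statement and $g=P'v$. Solve
$(-\pa_t-a\pa_x^2+1)v_1=g$ on $\R^2$ by the Fourier transform. Since $\Re a>0$,
we have $\|v_1\|_{L^2(\R;H^1)}\le C\|g\|_{L^2(\R;H^{-1})}$. If
$\zeta\in C_c^\infty(-2,2)$ equals $1$ near $[-1,1]$, then
\[
P'(v-\zeta v_1)=(1+b)\zeta v_1+a(2\zeta'v_{1,x}+\zeta''v_1).
\]
Applying (\ref{eq:L2}) to $v-\zeta v_1$ and using $M\le\Lambda^2$ proves
(\ref{eq:global}).
\end{proof}

\begin{lemma}\label{lm:obs}
There is $\kappa=e^{C\Lambda}$ such that, for $b\in\cC(M,\Lambda)$ and
$t_1=t_0+9T$, every adjoint solution on $[t_0,t_1]$ satisfies
\begin{equation}\label{eq:obs}
\|\psi(t_0)\|^2\le e^{-18\Lambda}\Big(\|\psi(t_1)\|^2
+\kappa\int_{t_0}^{t_1-T}|a\psi_x(1,t)|^2dt\Big).
\end{equation}
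\end{lemma}

\begin{proof}
The class is invariant under time translations, so let $t_0=0$. Extend $\psi$
oddly and $b$ evenly to $(-1,1)$, and extend both by zero to $\R$. Then
$P'\psi=a\psi_x(1,t)(\delta_1-\delta_{-1})$, with Dirac masses in $x$. For
$A\ge1$ put
\[
\theta(t)=\big(\cosh(\sqrt M(t-4T))\big)^{-A\sqrt M}\le1 .
\]
From $|y|-1\le\log\cosh y\le|y|$ we get $\theta\ge e^{-A\Lambda}$ on $[3T,5T]$
and $\theta\le e^{-2A\Lambda}$ outside $(T,7T)$. Since $|\tanh y|\le2$ for
$|\Im y|\le1$ and $r\le M^{-1/2}$, the function $\theta'/\theta$ is holomorphic
and bounded by $2AM$ for $|\Im t|<r$. Hence
\[
b-\theta'/\theta\in\cC\big(3AM,(3A)^{2/3}\Lambda\big).
\]

Choose $\zeta\in C_c^\infty(0,8T)$ with $\zeta=1$ on $[T,7T]$ and
$|\zeta'|\le C/T$. The function $v=\zeta\theta\psi$ satisfies
$(P'+\theta'/\theta)v=\zeta\theta P'\psi-\zeta'\theta\psi$. By the energy
estimate,
$e^{-18\Lambda}\|\psi(0)\|\le\|\psi(t)\|\le e^{18\Lambda}\|\psi(9T)\|$ on
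$[0,9T]$. Lemma \ref{lm:global} for the new coefficient, with
$1\le1/T\le\Lambda$, therefore gives
\[
\|\psi(0)\|\le C\Lambda e^{(36+CA^{2/3})\Lambda}
\Big(e^{-A\Lambda}\|\psi(9T)\|+e^{A\Lambda}\|\psi_x(1,\cdot)\|_{L^2(0,8T)}\Big),
\]
where $C$ does not depend on $A$. A sufficiently large $A=A(a)$ yields
(\ref{eq:obs}).
\end{proof}

\subsection{Overshoot of the Controlled System}\label{ssec24}
We can now prove the two bounds. The first applies to all inputs, and so to
every controller, whatever information it uses.

\begin{theorem}\label{thm:low}
Let $M\ge M_0(a)$ and $M^{1/2}\le\Lambda\le M^{2/3}$. There is a smooth complex
coefficient $b=q(x)+\tilde b(x,t)$, with $|q|\le M/2$ and with $\tilde b$ as in
part 1 of Lemma \ref{lm:example}, and there is an initial state of norm one,
such that every input in (\ref{eq:plant})--(\ref{eq:bc}) gives
\[
\sup_{t\ge0}\|u(t)\|\ge e^{c\Lambda}.
\]
Every input that keeps $\|u(t)\|$ bounded also satisfies
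$\int_0^\infty e^{-t}|p(t)|\,dt\ge e^{c\Lambda}$.
\end{theorem}

\begin{proof}
Add $1$ to the coefficient of Lemma \ref{lm:example}. Then $e^{-t}\psi$ is an
adjoint solution. Take $u(0)=\overline{\psi(\cdot,0)}$. We may assume that
$\|u(t)\|$ is bounded. Integrating (\ref{eq:dual}) with $\Psi=e^{-t}\psi$ and
letting the final time tend to infinity gives
\[
1\le|a|e^{-c\Lambda}\int_0^\infty e^{-t}|p(t)|\,dt .
\]
Next take $\Psi=\zeta(x)e^{-t}\psi$, where $\zeta=1$ on $[0,3/4]$ and $\zeta=0$
near $1$. The boundary term vanishes, and $|P'\Psi|\le Ce^{-t}e^{-c\Lambda}$ by
(\ref{eq:small}). Thus $1\le Ce^{-c\Lambda}\sup_t\|u(t)\|$. The factors $|a|$
and $C$ are absorbed by decreasing $c$ and increasing $M_0$.
\end{proof}

\begin{theorem}\label{thm:up}
Let $M\ge1$, $M^{1/2}\le\Lambda\le M^{2/3}$ and $b\in\cC(M,\Lambda)$.

1. There is a gain with $\|k(\cdot,t)\|\le e^{C\Lambda}$ such that, under the
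feedback $p(t)=\int_0^1k(y,t)u(y,t)\,dy$, the solutions of
(\ref{eq:plant})--(\ref{eq:bc}) starting at any time $t'\ge0$ satisfy
\begin{equation}\label{eq:decay}
\|u(t)\|\le e^{C\Lambda}e^{-M(t-t')}\|u(t')\|\qquad(t\ge t').
\end{equation}
The gain at time $t$ depends only on the values of $b$ during $[t,t+9T]$.

2. Every initial state can be steered to zero in time $C\Lambda/M$, with
$|p(t)|+\|u(t)\|\le e^{C\Lambda}\|u(0)\|$ throughout.
\end{theorem}

\begin{proof}
{\it Proof of part 1.} Inequalities such as (\ref{eq:obs}) are known to imply
stabilizability; see \cite{twx} for autonomous systems. We use a finite-horizon
Gramian in order to keep track of the constants. Divide $[0,\infty)$ into
intervals $[t_0,t_1]$ of length $9T$. On one of them put $\beta(t)=\beta(t_1,t)$
for $t\le t_1-T$ and $\beta(t)=0$ afterwards. Define an operator $W(t)\ge1$ on
$L^2(0,1)$ and the feedback by
\begin{gather*}
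W(t)\xi=\xi+\kappa\int_t^{t_1}\langle\xi,\beta(t')\rangle\beta(t')\,dt',\\
p(t)=-\kappa\big\langle W(t)^{-1}U(t_1,t)u(t),\beta(t)\big\rangle .
\end{gather*}
By (\ref{eq:U}), the gain has norm at most $e^{C\Lambda}$. By (\ref{eq:mild}),
$y(t)=U(t_1,t)u(t)$ satisfies $y'=\beta p=W'W^{-1}y$. Hence $W^{-1}y$ is
constant. This and (\ref{eq:mild})--(\ref{eq:U}) show that
$|p(t)|+\|u(t)\|\le e^{C\Lambda}\|u(t')\|$ for $t_0\le t'\le t\le t_1$. It also
shows that
\[
u(t_1)=W(t_0)^{-1}U(t_1,t_0)u(t_0).
\]
If $\psi(t_1)=\bar\xi$, then $\overline{\psi(t_0)}=U(t_1,t_0)^*\xi$, and
(\ref{eq:obs}) reads
$\|U(t_1,t_0)^*\xi\|^2\le e^{-18\Lambda}\langle W(t_0)\xi,\xi\rangle$. Therefore
$\|W(t_0)^{-1/2}U(t_1,t_0)\|\le e^{-9\Lambda}$, and
$\|u(t_1)\|\le e^{-M(t_1-t_0)}\|u(t_0)\|$. Any time interval consists of whole
intervals of the partition and at most two partial ones, so (\ref{eq:decay})
follows.

{\it Proof of part 2.} We switch to faster and faster feedbacks, as in
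\cite{cn}. Let $C_1$ be the constant of part 1. By (\ref{eq:mono}), part 1
applies with $(M_j,\Lambda_j)=(8^jM,4^j\Lambda)$ for every $j\ge0$. Use the
$j$th feedback for the time $10C_1\Lambda_j/M_j=10C_12^{-j}T$. This stage
multiplies the norm by at most $e^{-9C_1\Lambda_j}$. During the next stage the
state and the input are therefore at most
\[
e^{2C_1\Lambda_{j+1}-9C_1\Lambda_j}\|u(0)\|=e^{-C_1\Lambda_j}\|u(0)\| .
\]
During the first stage they are at most $e^{2C_1\Lambda}\|u(0)\|$. The total
time is $20C_1T$, and the state tends to zero.
\end{proof}

\begin{theorem}\label{thm:table}
Take one of the classes (a)--(e) of the introduction, with its value of
$\Lambda$, and let $M\ge M_0$. Every coefficient in the class admits a gain and
null controls with the bounds of Theorem \ref{thm:up}. Some smooth coefficient
in the class and some initial state satisfy the lower bounds of Theorem
\ref{thm:low}. The constants $c,C,M_0$ depend only on $a$, on $\alpha$ in (b)
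and on $d$ in (c). In particular they do not depend on $\rho$ in (a) or on $N$
in (e).
\end{theorem}

\begin{proof}
The class (d) lies in $\cC(M,M^{2/3})$, with $b_0=0$. The class (e) lies in
$\cC(M,M^{2/3}N^{-1/3})$, with $b_0=b(x,0)$. Each contains the corresponding
example of Theorem \ref{thm:low}.

In (a), if $M^{-4/3}\le\rho\le M^{-1/2}$, then $r=\rho$ and both theorems apply
directly. If $\rho<M^{-4/3}$, use (d) and the example with $\Lambda=M^{2/3}$,
for which $r>\rho$. If $\rho>M^{-1/2}$, the class lies in $\cC(M,M^{1/2})$ and
contains the time independent example.

For (b) and (c) note that, by Cauchy's estimate, the example satisfies
\begin{equation}\label{eq:cauchy}
|\pa_t^ib|\le Me^{-N}\,i!\,r^{-i}\qquad(i\ge1).
\end{equation}
In (c), use the example with $\Lambda$ replaced by $(2d)^{-1/3}\Lambda$. It has
$N=2d\log M$ and $r\ge M^{-4/3}$, so it belongs to the class for large $M$. For
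the upper bound we have $N=\log M$ and $r=N^{5/3}M^{-4/3}\le e^{-N}$. Let $b_0$
be the convolution of $b$ in $t$ with $(\sqrt\pi r)^{-1}e^{-t^2/r^2}$. Then
$|b_0|\le eM$ for $|\Im t|<r$ and $|b-b_0|\le Mr$, so
$b\in\cC(eM,e^{2/3}\Lambda)$.

In (b), the time independent example gives the lower bound for $\alpha\le2$,
and the upper bound for these $\alpha$ follows from the case $\alpha=2$. So let
$\alpha\ge2$. Then $N=\Lambda^{2/\alpha}$ and $1/r=N^{\alpha-1}$, whence
$r^{-i}\le(i!\,e^N)^{\alpha-1}$. If $\alpha>2$, use the example with
$\Lambda/\alpha$ in place of $\Lambda$, which is allowed for large $M$. This
multiplies $N$ by $\alpha^3$ and increases $r$, so by (\ref{eq:cauchy}) the
example lies in the class.

For the upper bound in (b), write $b=\sum_{j\ge0}b^{(j)}$, using the dyadic
partition from the proof of Lemma \ref{lm:strip} with $\omega_j=2^j$. For
$j\ge1$, (\ref{eq:L1}) applied to $\chi_j(\omega)\omega^{-i}$ gives
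$|b^{(j)}|\le C^{i+1}2^{-ij}M(i!)^\alpha$ for every $i$. We optimize in $i$ and
use that $b^{(j)}$ has exponential type $2^{j+1}$ in $t$. This gives
\[
|b^{(j)}(x,t)|\le CM\exp\big(-c2^{j/\alpha}+2^{j+1}|\Im t|\big)\qquad(j\ge0).
\]
Let $b_0$ be the sum of the terms with $2^j\le\Lambda^2$. For these terms
$2^jr\le2^{j/\alpha}$. So, if $A=A(\alpha)$ is large, $|b_0|\le AM$ for
$|\Im t|<r/A^3$, and $|b-b_0|\le AMe^{-N/A}$ for real $t$. This says that
$b\in\cC(AM,A\Lambda)$, and the pair $(AM,A\Lambda)$ is admissible for large
$M$.
\end{proof}

\section{Neumann Boundary Value Problem}\label{sec3}
We now replace (\ref{eq:bc}) by
\begin{equation}\label{eq:neu}
u_x(0,t)=0,\qquad u(1,t)=p(t).
\end{equation}
Adjoint solutions satisfy $\psi_x(0,t)=\psi(1,t)=0$. Formulas
(\ref{eq:mild})--(\ref{eq:dual}) remain valid, with the eigenfunctions
$\cos((j-\frac12)\pi x)$ in place of the sines. Lemmas \ref{lm:strip} and
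\ref{lm:global} involve no boundary condition.

\begin{lemma}\label{lm:neu}
Lemmas \ref{lm:example} and \ref{lm:obs} hold for these adjoint solutions.
\end{lemma}

\begin{proof}
In the proof of Lemma \ref{lm:example}, choose $Y=1$ near $0$. Then $Y''/Y$ is
again smooth and bounded, and $\psi_x(0,t)=0$. In the proof of Lemma
\ref{lm:obs}, extend $\psi$ evenly. Then
$P'\psi=a\psi_x(1,t)(\delta_1+\delta_{-1})$, which has the same bound in
$H^{-1}$. The boundary condition at $0$ is used nowhere else in these proofs,
apart from the energy estimate.
\end{proof}

\begin{theorem}
Theorems \ref{thm:low}, \ref{thm:up} and \ref{thm:table} hold for
(\ref{eq:plant}) with the boundary conditions (\ref{eq:neu}).
\end{theorem}

\begin{proof}
Their proofs use the boundary conditions only through
(\ref{eq:mild})--(\ref{eq:dual}) and the two lemmas covered by Lemma
\ref{lm:neu}.
\end{proof}

\section{Remarks}\label{sec4}
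(1). Suppose that an integral transformation as in \cite{jia} maps the closed
loop to a target whose $L^2$ norm does not increase, and that the complex
direct and inverse kernels are bounded by $H$ for all times. The overshoot is
then at most $(1+H)^2$. For the coefficients of Theorem \ref{thm:low} this
forces $H\ge e^{c\Lambda/2}-1$, whatever target is chosen. We do not claim that
a backstepping design attains the upper bound.

(2). If $b=q_1(x)+q_2(t)$ with $|q_1|,|q_2|\le M$, apply part 2 of Theorem
\ref{thm:up} to $q_1$ with $\Lambda=M^{1/2}$, and multiply the state and the
input by $\exp\int_0^tq_2$. The control time is $CM^{-1/2}$, so the overshoot
is at most $\exp(CM^{1/2})$, however rough $q_2$ is. The larger exponents in
the table therefore require a coefficient that does not split in this way.

(3). Take $a=1$ and $\Lambda=M^{2/3}$ in Lemma \ref{lm:example}. The constant
in the observability inequality from $(3/4,1)\times(0,1)$ is then at least
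$\exp(cM^{2/3})$. This is a one-dimensional counterpart of the parabolic result
of \cite{dzz}. As there, the real and imaginary parts form a system of two real
heat equations.

(4). The exchange of modes uses the imaginary part of $b$, and our lower bounds
say nothing about real coefficients. We have also not determined the sharp
overshoot for decay rates much larger than $M$, or the best constants in the
exponents.

\end{document}
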